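# A Short Proof of Energy Sufficiency Along Planned Paths via Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot on a long mission must reach its charger before its energy budget is spent. Fouad, Varadharajan and Beltrame (2023) enforce this with three control barrier functions (CBFs) and a reference point that slides along a planned path. We give a short proof of their guarantee for single integrator robots. One inequality bounds the remaining energy along every closed-loop trajectory that starts in the safe set, for static paths, moving paths and their replanning rule. One explicit input shows that the three constraints are compatible on a static or frozen piecewise linear path, under their speed condition. While such a path moves, we prove compatibility with bounded inputs under explicit conditions on the tracking parameters. Sigmoid smoothing requires an extra distance margin for the energy bound and a tangent bound for compatibility. Examples show that neither can be dropped.

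## 1 Introduction

Robots that explore mines, caves or buildings have to interrupt their work to recharge. Returning at a fixed battery level is unreliable, because the cost of the way home changes as the map grows. Fouad et al. (2023), henceforth FVB, instead place a CBF filter on top of a path planner. Their main result says that the robot cannot exhaust its budget outside the charging region. Their Theorems 1, 2 and 3 state it for a static path, a path whose first waypoint follows the robot, and a replanned path.

The original proof studies the motion that the filter selects near the boundary of the safe set. It turns the constraints into equalities, solves a quadratic for the return speed, and argues that the robot settles at the smaller root. Moving paths are then reduced to static ones through a Lyapunov argument and an analysis of the moment when the path freezes.

We show that the selected motion need not be determined at all. The energy bound is a pointwise property of the safe set, so the motion of the path is irrelevant to it. Feasibility needs only one input that decreases no barrier, and on a fixed path we get one by moving the robot in parallel with the reference point. For piecewise linear paths this proves the three theorems with the original margins. We also account for the smoothing error, which FVB neglect.

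Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 prove the guarantee for static and dynamic paths. Section 6 gives a conditional extension to unicycles, Section 7 examines the hypotheses, and Section 8 concludes.

## 2 Related work

Notomista et al. (2018) express the ability to reach a charger as a CBF constraint, and Fouad and Beltrame (2022) develop such constraints for obstacle-free environments. The closest work is FVB (see also Fouad 2023). The model, the barriers, the freezing and replanning rules, and the idea of shrinking the charging radius by the tracking distance are all theirs. Lemma 2 below is a quantitative form of their Proposition 1. We know of no other proof of their theorem.

Proving feasibility by exhibiting a fallback input is an established technique. It underlies backup CBFs (Gurriet et al. 2018; Chen et al. 2021) and the shared evading maneuver of Squires et al. (2019). Nakano et al. (2026) use it for a reference governor, where the fallback holds the reference still. Here waiting costs energy, so the fallback has to move. Our contribution is to apply this technique to the constraints of FVB. Kim (2026) explains why feasibility under input bounds must be checked and cannot be assumed.

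Other filters secure a return by simulating a backup trajectory (Naveed et al. 2023; van Wijk et al. 2026). Their guarantees concern different controllers.

## 3 Background

### 3.1 Control barrier functions

A CBF filter applies the input closest to a nominal one among those that satisfy $\dot h\ge-\gamma h$ for each barrier $h$, with gains $\gamma>0$ (Ames et al. 2019). A state is *safe* if all barriers are nonnegative. We use two elementary facts.

- **Invariance.** If $h$ is absolutely continuous in time and $\dot h\ge-\gamma h$ almost everywhere, then $e^{\gamma t}h$ is nondecreasing. Hence $h$ stays nonnegative if it starts so.
- **Feasibility.** At a safe state, an input with $\dot h\ge0$ satisfies the constraint on $h$ for every gain.

Statements about trajectories apply to every absolutely continuous closed-loop solution. Like FVB, we do not study the existence or uniqueness of solutions under the optimizing feedback.

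### 3.2 Problem definition

The position $x\in\mathbb R^2$ and the consumed energy $E$ obey

$$
\dot x=u,\qquad \dot E=\mathcal P(u)=m_0+m_1\|u\|+m_2\|u\|^2,
$$

with $m_0,m_1,m_2>0$. We write $\mathcal P(v)$ for the power at speed $v$, and call an input *admissible* if $\|u\|\le u_{\max}$. The charging region is the closed disc of radius $\delta$ about $x_c$. *Energy sufficiency* means that $E<E_{nom}$ whenever $\|x-x_c\|>\delta$.

Given a design return speed $v_r>0$, put

$$
c=\frac{\mathcal P(v_r)}{v_r},\qquad
v_*=\min\Big\{\sqrt{\tfrac{m_0}{m_2}},\,u_{\max}\Big\},\qquad
c_*=\frac{\mathcal P(v_*)}{v_*},\qquad
v_0=\frac{\mathcal P(v_*)}{c}.
$$

Thus $c$ is the energy budgeted per metre. Since $\mathcal P(v)/v=m_0/v+m_1+m_2v$, the number $c_*$ is the least energy per metre over admissible speeds. FVB assume $\sqrt{m_0/m_2}\le u_{\max}$ in their Lemma 2. In that case $c_*$ is the minimum over all speeds, so

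$$
c_*\le c. \tag{1}
$$

Inequality (1) also holds whenever $v_r\le u_{\max}$.

## 4 Energy sufficiency over a static path

### 4.1 Path construction

The planner supplies waypoints $w_1,\dots,w_n=x_c$, with consecutive ones distinct. Let $L$ be the length of the piecewise linear path through them. Let $q:[0,1]\to\mathbb R^2$ be its constant-speed parametrization, with $q(s_i)=w_i$. Then $q$ is $L$-Lipschitz and $q(1)=x_c$.

The reference point follows a curve $x_r(s)$ with

$$
\|x_r(s)-q(s)\|\le\rho\qquad(0\le s\le1). \tag{2}
$$

We take $x_r$ locally Lipschitz in $(s,w_1)$, with right derivative $T=\partial x_r/\partial s$. The basic case is $x_r=q$, where $\rho=0$ and $\|T\|=L$. This is the sharp-sigmoid limit in which FVB carry out their proofs, and for it the rest of this subsection is not needed.

For finite sharpness $\beta$, FVB use the curve

$$
p=\sum_{i=1}^{n-1}\sigma_i\bar w_i,\qquad \sigma_i=S_i(1-S_{i+1}),\qquad S_i(s)=S(\beta(s-\hat s_i)).
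$$

Here $S(t)=1/(1+e^{-t})$, and $\bar w_i$ is the affine map that agrees with $q$ on $[s_i,s_{i+1}]$. The knots are $\hat s_1=-\epsilon$ and $\hat s_n=1+\epsilon$ for some $\epsilon>0$, and $\hat s_i=s_i$ otherwise.

**Lemma 1.** *Let $\mu=\min\{\epsilon,\min_i(s_{i+1}-s_i)\}$. Then $x_r=p$ satisfies (2) with*

$$
\rho=nL/\beta+ne^{-\beta\mu}\max_i\|w_i\|.
$$

*Proof.* Write $p-q=\sum\sigma_i(\bar w_i-q)+(\sum\sigma_i-1)q$. Let $D_i$ be the distance from $s$ to $[s_i,s_{i+1}]$. Then $\sigma_i\le e^{-\beta D_i}$ and $\|\bar w_i-q\|\le2LD_i$, so each term of the first sum has norm at most $L/\beta$.

Next, $\sigma_i=(S_i-S_{i+1})+S_{i+1}(1-S_i)$, so

$$
\sum\sigma_i-1=-(1-S_1)-S_n+\sum S_{i+1}(1-S_i).
$$

Since $S(t)\le e^t$ and $1-S(t)\le e^{-t}$, each of $1-S_1$, $S_n$ and $S_{i+1}(1-S_i)$ lies in $[0,e^{-\beta\mu}]$. Hence $|\sum\sigma_i-1|\le ne^{-\beta\mu}$. ∎

### 4.2 Energy sufficiency

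The path parameter obeys $\dot s=\eta$, where $\eta\in\mathbb R$ is a virtual input. Fix a tracking distance $d>0$ and a reduced radius $\delta_m$ with

$$
d+\rho\le\delta,\qquad \delta_m\le\delta-d-\rho. \tag{3}
$$

For $\rho=0$, every choice allowed by FVB satisfies (3). The barriers are

$$
h_e=E_{nom}-E-c\big(L(1-s)-\delta_m\big),\qquad h_b=s,\qquad h_d=\tfrac12\big(d^2-\|x-x_r\|^2\big),
$$

and the filter enforces

$$
\begin{aligned}
\dot h_e&=-\mathcal P(u)+c\big(L\eta-(1-s)\dot L\big)\ \ge\ -\gamma_eh_e,\\
\dot h_b&=\eta\ \ge\ -\gamma_bh_b,\\
\dot h_d&=(x-x_r)^\top(\dot x_r-u)\ \ge\ -\gamma_dh_d.
\end{aligned} \tag{4}
$$

On a static path, $\dot L=0$ and $\dot x_r=T\eta$. The derivatives in (4) are exact, whereas some of the expanded formulas and matrices in FVB omit terms.

A *run* is a trajectory that starts at a safe state and satisfies (4) almost everywhere. It is stopped if $s$ reaches $1$, so only states with $s\le1$ are considered.

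**Lemma 2.** *Assume (2) and (3). At every safe state,*

$$
E_{nom}-E\ \ge\ c\,\big(\|x-x_c\|-\delta\big), \tag{5}
$$

*and $s=1$ is possible only in the charging region.*

*Proof.* The triangle inequality through $x_r(s)$ and $q(s)$ gives

$$
\|x-x_c\|\le d+\rho+L(1-s).
$$

For $s=1$ the right side is at most $\delta$. In general, (3) gives $L(1-s)-\delta_m\ge\|x-x_c\|-\delta$, and then $h_e\ge0$ gives (5). ∎

**Lemma 3.** *On a static path, suppose that $s<1$ and $c_*\|T(s)\|\le cL$. Then the input*

$$
\eta=v_0/L,\qquad u=T\eta
$$

*is admissible and decreases none of the three barriers.*

*Proof.* We have $\|u\|=v_*\,c_*\|T\|/(cL)\le v_*\le u_{\max}$. Therefore $\mathcal P(u)\le\mathcal P(v_*)=cL\eta$, which says that $\dot h_e\ge0$. Also $\dot h_b=\eta>0$, and $\dot h_d=0$ because $u=\dot x_r$. ∎

**Theorem 1.** *Consider a static path satisfying (2) and (3).*

*(a) Every run satisfies (5) at all times. In particular, it is energy sufficient.*

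*(b) If $c_*\|T\|\le cL$ on $[0,1)$, then (4) has an admissible solution at every safe state outside the charging region. For $x_r=q$ this condition is (1), so it holds whenever $\sqrt{m_0/m_2}\le u_{\max}$.*

*Proof.* By invariance a run stays safe, so Lemma 2 gives (a). Outside the charging region a safe state has $s<1$, so Lemma 3 gives (b). ∎

## 5 Energy sufficiency over a dynamic path

### 5.1 Motion of the robot

During the mission, the first waypoint follows the robot while $s$ is small and is frozen otherwise:

$$
\dot w_1=\xi=\begin{cases}k_w(x-w_1),&s\le\epsilon_a,\\ 0,&s>\epsilon_a.\end{cases} \tag{6}
$$

Here $k_w>0$ and $0<\epsilon_a<1$. As in FVB, $\dot L=-\hat e_1^\top\xi$ with $\hat e_1=(w_2-w_1)/\|w_2-w_1\|$, which presupposes $w_1\ne w_2$.

**Theorem 2.** *Suppose that (2) and (3) hold throughout. Under (6), or any other absolutely continuous motion of $w_1$, every run satisfies (5) and is energy sufficient.*

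*Proof.* The left sides of (4) are total time derivatives, so the run stays safe by invariance. Lemma 2 involves only the current path. ∎

The quadratic program in Theorem 2 of FVB treats the power as a known number and places no bound on $u$. It is therefore always feasible: take $\eta$ large, and then $u=\dot x_r$. With the speed bound and the true dependence of power on $u$, Theorem 1(b) applies whenever the path is frozen. The next proposition treats the remaining phase. It is not used for the energy bound.

**Proposition 1.** *Let $x_r=q$, assume (1) and (6), and consider a safe state with $s\le\epsilon_a$. Some admissible input satisfies the constraints on $h_e$ and $h_d$. Some admissible input satisfies all of (4) if either*

*(i) $sL<\|w_2-w_1\|$ and $k_wsL\le v_0$; or*

*(ii) $\|x-w_1\|\le u_{\max}/k_w$, and $r=u_{\max}/k_w+\epsilon_aL$ satisfies $2u_{\max}r\le\gamma_d(d^2-r^2)$.*

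*Proof.* Let $z=x-x_r$. Let $\hat e$ be the unit direction of the segment carrying $x_r$, taking the outgoing one at a waypoint. The remaining length $L(1-s)$ decreases at rate $a=L\eta+b$, where $b=(1-s)\hat e_1^\top\xi$. We may thus choose $a>0$ in place of $\eta$.

Beyond the first segment, $\dot x_r=a\hat e$. On the first segment, $x_r=w_2-\lambda\hat e$ with $\lambda\ge0$ and $\dot\lambda=-a$. Hence

$$
\dot x_r=a\hat e+\frac{\lambda}{\|w_2-w_1\|}\,\xi_\perp,\qquad \xi_\perp=k_wz_\perp,
$$

where $\perp$ denotes the component orthogonal to $\hat e$. In both cases $z^\top\dot x_r\ge a\,z^\top\hat e$.

Take $u=v_0\hat e$. By (1), $v_0\le v_*$, so $u$ is admissible and $\mathcal P(u)\le cv_0$. Consequently

$$
\dot h_e\ge c(a-v_0),\qquad L\dot h_b=a-b,\qquad \dot h_d\ge(a-v_0)\,z^\top\hat e .
$$

The choice $a=v_0$ proves the first assertion. For the second, take $a=\max\{v_0,b\}$. Only $h_d$ needs checking, and only when $b>v_0$.

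In case (i), $v_0<b\le k_w(z^\top\hat e+sL)\le k_wz^\top\hat e+v_0$. So $z^\top\hat e>0$ and $\dot h_d\ge0$.

In case (ii), $a\le\|\xi\|\le u_{\max}$ and $\|z\|\le r$. So $\dot h_d\ge-u_{\max}r\ge-\gamma_dh_d$. ∎

**Remark 1.** The first assertion contains Proposition 2 of FVB for $x_r=q$. Condition (i) always holds at $s=0$. Condition (ii) quantifies their regime of large $k_w$ and small $\epsilon_a$. Its first inequality holds from any time $t_0$ with $w_1=x$ until the path next freezes, because $x-w_1=\int_{t_0}^te^{-k_w(t-\tau)}u(\tau)\,d\tau$. We make no claim of joint feasibility with bounded inputs outside (i) and (ii), or while a smoothed path moves.

### 5.2 Replanning

At periodic update times with $s\le\epsilon_a$, the path may change while $x$, $E$ and $s$ keep their values. Algorithm 1 of FVB makes two kinds of change.

- **Admission.** A candidate path starting at $w_1=x$ is adopted only if it gives $h_e\ge0$. The algorithm applies a second test, which we do not need.
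- **Sequential path construction.** Otherwise a waypoint is inserted in the first segment of the old path. This operation is defined for $w_1=x$ (FVB, Definition 2).

FVB choose $\epsilon_a$ below the parameter value at which $x_r$ reaches distance $d$ from $w_1$. That is,

$$
\|x_r(s)-w_1\|\le d\qquad(0\le s\le\epsilon_a). \tag{7}
$$

The inequality $\epsilon_aL+\rho\le d$ is sufficient for (7).

**Theorem 3.** *Suppose that every path used satisfies (2), (3) and (7), and that paths are replaced only in the two ways above. Then every run satisfies (5) and is energy sufficient.*

*Proof.* Invariance preserves safety between updates, so by Lemma 2 it suffices to show that updates do too. An update leaves $h_b$ unchanged. Afterwards $w_1=x$ and $s\le\epsilon_a$, so (7) gives $h_d\ge0$. An admitted path has $h_e\ge0$ by the test, and an insertion changes neither $L$ nor $h_e$. ∎

For $x_r=q$ an insertion does not change the reference curve, so it preserves safety even if $w_1\ne x$.

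## 6 Application to unicycle-type robots

FVB adapt the filter to unicycles by bounding the extra turning power by a term $\Delta_\omega$ and reserving energy for it. With a continuous reserve density $\tilde\delta(s)\ge0$, the energy barrier becomes $\tilde h_e=h_e-\int_s^1\tilde\delta$. On a static path its constraint is

$$
-\mathcal P(u)-\Delta_\omega+\big(cL+\tilde\delta(s)\big)\eta\ \ge\ -\gamma_e\tilde h_e. \tag{8}
$$

Taken alone, (8) can always be met by choosing $\eta$ large.

**Proposition 2.** *Consider a static path satisfying (2) and (3). Assume that $\dot x=u$ and $\dot E\le\mathcal P(u)+\Delta_\omega$, and replace $h_e$ and its constraint by $\tilde h_e$ and (8). Then every run satisfies (5).*

*If also $x_r=q$ and $v_r\le u_{\max}$, the input $\eta=v_r/L$, $u=T\eta$ is admissible. It satisfies all three constraints at every safe state with $s<1$ at which its turning term obeys $\Delta_\omega\le v_r\tilde\delta(s)/L$.*

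*Proof.* The left side of (8) is a lower bound for the derivative of $\tilde h_e$, so invariance applies. Since $h_e\ge\tilde h_e$, Lemma 2 gives (5). The stated input has $\|u\|=v_r$, $\dot h_b>0$ and $\dot h_d=0$. It makes the left side of (8) equal to $v_r\tilde\delta/L-\Delta_\omega\ge0$. ∎

**Remark 2.** This is a conditional form of Theorem 4 of FVB. For a unicycle, $\dot x=u$ describes a handle point and not the centre of the axle. We do not analyse that offset, the rule for reversing, or the size of $\Delta_\omega$ during turns.

## 7 Results on sharpness

We now show that the tangent condition of Theorem 1(b) is exact, and that the effects of smoothing cannot be ignored.

**Proposition 3.** *On a static path, suppose that $c_*\|T(s)\|>cL$. Then (4) has no admissible solution at the safe state with parameter $s$, $h_e=0$ and $x=x_r-dT/\|T\|$.*

*Proof.* The energy constraint gives $cL\eta\ge\mathcal P(u)>0$, and the tracking constraint gives $\|u\|\ge\|T\|\eta$. For admissible $u$ this yields $cL\eta\ge\mathcal P(u)\ge c_*\|u\|\ge c_*\|T\|\eta$, a contradiction. ∎

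**The sigmoid tangent can exceed $L$.** Take the waypoints $(-1,0)$, $(0,0)$ and $(0,1)$, so that $L=2$. The second coordinate of $p$ is $(2s-1)S_2(1-S_3)$. As $\beta\to\infty$, its derivative at $s=\frac12+\frac2\beta$ tends to

$$
L\big(S(2)+2S'(2)\big)>1.09\,L.
$$

This is the familiar overshoot of the derivative of $tS(t)$ (Elfwing et al. 2018). It shows that the term discarded in Lemma 1 of FVB is not uniformly small. If $v_r=v_*$, Proposition 3 gives an infeasible safe state for every large $\beta$.

Averaging avoids the problem. Extend $q$ by constants outside $[0,1]$, and let $x_r(s)$ be its mean over $[s-\tau,s+\tau]$. This curve is $C^1$, with $\|T\|\le L$ and $\rho\le L\tau$.

**The sigmoid curve needs a distance margin.** Take the two waypoints $w_1=0$ and $w_2=x_c$, with $L>\delta>d$ and $\delta_m=\delta-d$. Then $p(s)=\sigma_1(s)\,s\,x_c$ with $\sigma_1<1$. The state

$$
s=1-\delta_m/L,\qquad E=E_{nom},\qquad x=p(s)-d\,x_c/L
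$$

is safe, yet $\|x-x_c\|=L(1-\sigma_1s)+d>\delta$. So $\rho$ cannot simply be removed from (3). By Lemma 1, any $\delta_m<\delta-d$ suffices on a given path once $\beta$ is large.

## 8 Conclusions

For a single integrator, energy sufficiency follows from inequality (5), which holds on the whole safe set, and from the fact that the filter and the path updates preserve that set. On a static or frozen piecewise linear path, the input of Lemma 3 makes the constraints compatible whenever $c_*\le c$. The proof needs no root finding, no convergence of the return speed and no Lyapunov function. The energy bound also needs no analysis of freezing and no regularity of the nominal input.

Two questions remain outside this argument: feasibility with bounded inputs on a moving smoothed path, and an exact treatment of the heading dynamics of a unicycle.
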